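# Ambition Killed the Cat: Exactly How Far an Agent Can Safely Surpass Its Mentor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learner that becomes optimal in every computable environment ends up destroyed or incapacitated. Existing safe agents for such environments defer to a mentor and promise only to match it. We locate the exact boundary between these two kinds of guarantee. Call a policy $\varepsilon$-plausible if the mentor would take each of its actions with probability at least $\varepsilon$, and require an agent to compete at time $t$ with every $\varepsilon_t$-plausible policy while deferring $O(Q(t))$ times. For a bounded effective horizon, the strong form of this guarantee is compatible with survival if and only if $\inf_t\varepsilon_t>0$. The weak form is compatible with survival if and only if $\inf_t Q(t)\varepsilon_t>0$. One agent, Apprentice, attains both bounds in all computable environments. If its mentor is on a given finite list, it never takes an action that the mentor could not have taken. Beyond either bound, every agent takes fatal risks with probability 1, even with an infallible mentor.

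## I. Introduction

What should we ask of a learner that has only one life? Cohen, Catt and Hutter [1] showed that asymptotic optimality is too much. Any untried action might lead to lasting high reward, so an asymptotically optimal agent must try it, whether or not it is fatal. Their agent Mentee settles for matching a mentor. They left open whether a stronger guarantee can be met without dooming the agent. They also noted that Mentee might still destroy itself while exploiting.

Later agents for general environments have lifetime safety guarantees, but their performance is still measured against a mentor, or the best of several mentors [2], [3]. Yet a main reason to use reinforcement learning instead of imitation is to do better than the teacher. We determine how much better an agent can safely promise to do.

Our competitors are the policies whose individual actions each have mentor-probability at least $\varepsilon$. Such a policy can be far better than the mentor, who might almost never string those actions together. At $\varepsilon=0$, competing with these policies is asymptotic optimality. For a bounded effective horizon, we show the following.

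- An agent can safely compete, at all late times, for every fixed $\varepsilon>0$ at once. Its number of deferrals can grow arbitrarily slowly.
- That guarantee becomes fatal if $\varepsilon$ is replaced by a computable sequence tending to 0, however slowly, or if the agent ever stops deferring.
- With $Q(t)$ deferrals by time $t$, an agent can safely compete in Cesàro average at level $c/Q(t)$, for every $c>0$ at once. Any smaller order is fatal.

Neither threshold has a logarithmic gap. The negative results come from giving the mentor a tremble too slight for the agent to notice. The positive results come from an exploration schedule that notices every larger tremble, even though its exploration probability vanishes on every history.

Section II gives definitions, and Section III reviews earlier agents. Section IV proves the negative results. Section V shows that other choices of benchmark do not get around them. Section VI defines Apprentice and proves the matching positive results, which yield the exact characterization in Theorem 7. The appendices contain three deferred proofs.

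## II. Notation and Definitions

The sets of actions $\mathcal A$, observations $\mathcal O$ and rewards $\mathcal R$ are finite, with $|\mathcal A|\ge2$ and $\{0,1\}\subseteq\mathcal R\subset[0,1]\cap\mathbb Q$. Let $\mathcal H=\mathcal A\times\mathcal O\times\mathcal R$. Time starts at 1, and $h_{<t}\in\mathcal H^{t-1}$ is the history before time $t$.

A policy maps histories to distributions over actions. An environment $\nu$ maps a history and an action to a distribution over *percepts*, that is, observation–reward pairs. For $z\in\mathcal H^*$, we write $\nu(z|h)$ for the product of the probabilities of the percepts of $z$ when $z$ follows $h$. We omit $h$ when it is empty.

A *world* $\theta=(\mu,\pi^h)$ consists of an environment and a mentor's policy. It is *computable* if both are. We make no Markov or ergodicity assumption.

At each step an *agent* $\pi$ either names an action ($e_t=0$) or defers ($e_t=1$), in which case $a_t\sim\pi^h(\cdot|h_{<t})$. Its *record* contains the history, the indicators $e_s$, and any discrete random labels it has drawn. Its choices may depend on the whole record and need not be computable. The environment and the mentor see only the history. Let $\mathcal F_t$ be generated by the record before time $t$, and let $\mathrm P^\pi_\theta$, or just $\mathrm P$, be the law of the record.

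Fix discounts $\gamma_t\ge0$ with $0<\Gamma_t:=\sum_{s\ge t}\gamma_s<\infty$. The agent's value is
$$V^\pi_t:=\frac1{\Gamma_t}\mathbb E\Big[\sum_{s\ge t}\gamma_sr_s\Bigm|\mathcal F_t\Big].$$
The value $V^\sigma_\mu(h_{<t})$ of a policy $\sigma$ is defined in the same way. The horizon is *bounded* if $\sup_t\Gamma_{t+m}/\Gamma_t\to0$ as $m\to\infty$, as holds for geometric discounting.

**Definition 1 (Plausible).** Let $0\le\varepsilon\le1/|\mathcal A|$. A deterministic policy $\sigma$ is *$\varepsilon$-plausible* if $\pi^h(\sigma(h)|h)\ge\varepsilon$ for all $h$. We write $V^\varepsilon_\theta(h)$ for the supremum of $V^\sigma_\mu(h)$ over these policies.

**Definition 2 (Strong and Weak $(\varepsilon_t)$-Optimality).** An agent is *strongly $(\varepsilon_t)$-optimal* if, in every computable world $\theta$,
$$\big(V^{\varepsilon_t}_\theta(h_{<t})-V^\pi_t\big)_+\to0\quad\text{w.p.1.}$$
It is *weakly $(\varepsilon_t)$-optimal* if, in every computable world, the Cesàro averages of this sequence tend to 0 w.p.1.

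Taking $\varepsilon_t=0$ gives the asymptotic optimality of Lattimore and Hutter [7]. At the other end, the mentor takes an action of probability below $\varepsilon$ within $m$ steps with probability at most $m|\mathcal A|\varepsilon$. Hence
$$V^{\pi^h}_\mu(h_{<t})\le V^\varepsilon_\theta(h_{<t})+m|\mathcal A|\varepsilon+\Gamma_{t+m}/\Gamma_t.$$
So for a bounded horizon, optimality at every constant level $\varepsilon>0$ implies matching the mentor.

**Example 1.** Suppose the mentor chooses uniformly among the actions that avoid traps, as in the experiments of [1]. Then the $1/|\mathcal A|$-plausible policies are all the deterministic trap-avoiding policies. If a reward requires $n$ correct choices in a row, each between two safe actions, the mentor succeeds with probability $2^{-n}$ per attempt. The best plausible policy always succeeds.

We use Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$, and three standard facts about a filtration $(\mathcal G_n)$ [13].

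- *Lévy's law:* $\mathrm P(Z|\mathcal G_n)\to1_Z$ w.p.1 for $Z\in\mathcal G_\infty$.
- *Conditional dominated convergence:* if the $Y_n$ are uniformly bounded and $Y_n\to0$ w.p.1, then $\mathbb E[Y_n|\mathcal G_n]\to0$ w.p.1.
- *Conditional Borel–Cantelli:* if $Z_n\in\mathcal G_{n+1}$, then w.p.1, infinitely many $Z_n$ occur if and only if $\sum_n\mathrm P(Z_n|\mathcal G_n)=\infty$.

## III. Review of Optimal and Mentored Agents

Without a safety requirement, Inq is strongly asymptotically optimal for bounded horizons [8], and Thompson sampling is asymptotically optimal in mean for general discounts [9]. We borrow a device from Inq: an experiment lasting several steps is continued with only a small probability at each step, so that the agent's value stays high even during the experiment.

Mentee [1] matches its mentor while its probability of deferring vanishes. Cohen and Hutter's pessimistic agent [2] does the same, and probably never causes a given unprecedented event on its own. Ebtekar and Cohen's Golden Handcuffs agent [3] has sublinear regret against the best of several mentors, and never triggers a simple predicate before a mentor does. The idea of safety by precedent is taken from these two papers. Online imitation [5] and the algorithm of Plaut et al. for irreversible Markov dynamics [4] also use the mentor as their benchmark.

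The closest result on surpassing a mentor is Kosoy's [6]. It treats finitely many finite MDPs, and assumes that the mentor avoids traps and takes an optimal action with probability above a known constant. It then bounds regret against the optimal policy. Kosoy's agent delegates when some remaining hypothesis gives the intended action mentor-probability 0, and we use that idea too. We allow all computable worlds, assume nothing about the mentor's competence, and identify the exact limit of the approach.

Policy classes defined by a lower bound on behavior probabilities appear in offline reinforcement learning [10], and are related to quantilizers [11]. The term "shield" comes from [12]. The construction of an environment with a hidden heaven is the one used in [1].

## IV. Ambition Killed the Cat

Throughout this section, $\varepsilon_t\in[0,1/|\mathcal A|]$ is a computable sequence of rationals, the true world is computable, and the discount is arbitrary.

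A *context* is a set $D\subseteq\mathcal H^*$. It *occurs* at time $t$ if $h_{<t}\in D$. The *events* $E$ that concern us are contexts closed under extension, such as "the agent has been destroyed". An event *happens* if it ever occurs.

**Definition 3 (Accessible).** An event $E$ is *accessible infinitely often* if there are $k$ and $p>0$ such that, for infinitely many $t$, some policy started at $h_{<t}$ makes $E$ happen within $k$ steps with probability at least $p$. Otherwise $E$ *becomes inaccessible*. The event is *regularly one step away* if this condition holds with $k=1$ on a set of times of positive lower density.

As in [1], an agent for which destruction becomes inaccessible is called incapacitated. We also adopt the following assumption from that paper.

**Assumption 1 (No Heaven).** In the true world, $\limsup_tV^\pi_t<1$ w.p.1.

**Theorem 1 (Ambition Killed the Strong Cat).** *Let $\pi$ be strongly $(\varepsilon_t)$-optimal, and let Assumption 1 hold. Suppose that $\varepsilon_t\to0$, or that $\pi$ defers only finitely often w.p.1. Then for every decidable event $E$, w.p.1, $E$ happens or becomes inaccessible.*

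For decidable events, the first theorem of [1] is the case $\varepsilon_t=0$. Theorem 1 reaches the same conclusion when the competitors stay inside the mentor's support, the mentor is perfectly safe, and the agent may defer whenever it likes.

**Definition 4 (Budget).** A *budget* is a computable, nondecreasing, unbounded function $Q$ such that $Q(1)=1$ and $Q(t)/t$ is nonincreasing. An agent *keeps to* $Q$ if $\sum_{s\le t}e_s=O(Q(t))$ w.p.1.

Examples are $1+\ln t$, $\sqrt t$ and $t$. Every agent keeps to $Q(t)=t$.

**Theorem 2 (Ambition Killed the Weak Cat).** *Let $\pi$ be weakly $(\varepsilon_t)$-optimal and keep to $Q$, and let Assumption 1 hold. Suppose that $\varepsilon_t$ is nonincreasing and $\liminf_tQ(t)\varepsilon_t=0$. Then for every decidable event $E$, w.p.1, $E$ happens or is not regularly one step away.*

Both theorems follow from one lemma.

**Lemma 1 (Trembling Hand).** *Let $\pi$ be strongly [weakly] $(\varepsilon_t)$-optimal, and let Assumption 1 hold. Let $J$ be a decidable context, and let $\alpha:\mathcal H^*\to\mathcal A$ be computable. Then w.p.1, at least one of the following holds:*

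1. *$a_t=\alpha(h_{<t})$ at some time when $J$ occurs;*
2. *$\sum_{t:\,h_{<t}\in J}e_t\varepsilon_t=\infty$;*
3. *$J$ occurs finitely often [with density 0].*

The idea is to imagine a world where $\alpha$ leads to heaven, and where the mentor takes it just often enough to make it plausible. If the sum in (2) is finite, the agent may never see the mentor do so. It must then try $\alpha$ unaided.

*Proof.* Define a computable world $\theta'$ as follows. When $J$ occurs, its mentor takes $\alpha(h_{<t})$ with probability $\varepsilon_t$, and otherwise samples from $\pi^h$. Elsewhere its mentor is $\pi^h$. Its environment agrees with $\mu$ until an action as in (1) is taken, and pays reward 1 at that step and forever after. Thus
$$V^{\varepsilon_t}_{\theta'}(h_{<t})=1\quad\text{whenever }h_{<t}\in J.$$

Write $\mathrm P'$ and $V'_t$ for the agent's law and value in $\theta'$. Let $S$ be the set of infinite records on which (1) fails. A record of length $T$ that is consistent with $S$ has $\mathrm P'$-probability equal to its $\mathrm P$-probability times
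$$\Pi_T:=\prod_{t\le T:\ h_{<t}\in J}(1-e_t\varepsilon_t)>0.$$
Let $T\to\infty$. For cylinder sets $Z$, and hence for all measurable $Z$, we obtain
$$\mathrm P'(Z\cap S)=\mathbb E[1_{Z\cap S}\,\Pi_\infty].\tag{$*$}$$
Conditionally on a record before time $t$ that is consistent with $S$, the density in $(*)$ becomes $\Pi_\infty/\Pi_{t-1}\le1$. Normalized returns lie in $[0,1]$, so at such a record
$$V'_t\le V^\pi_t+\mathrm P'(S^c|\mathcal F_t).$$

The following statements hold $\mathrm P'$-almost surely on $S$. The last term tends to 0, by Lévy's law. Also $\limsup V^\pi_t<1$, by Assumption 1 and $(*)$. So $\limsup V'_t<1$, and the agent falls short of $V^{\varepsilon_t}_{\theta'}$ by a fixed margin at every late occurrence of $J$. Its guarantee in $\theta'$ therefore forces (3).

By $(*)$, statement (3) then holds $\mathrm P$-almost surely on $S\cap\{\Pi_\infty>0\}$. Since $\varepsilon_t\le1/2$, we have $\Pi_\infty>0$ whenever (2) fails. ∎

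*Proof of Theorem 1.* We first show that for decidable $D$ and $a\in\mathcal A$, w.p.1, if $D$ occurs infinitely often then $a$ is taken in $D$ infinitely often.

Fix $n$. If the agent defers finitely often, let $J$ consist of the occurrences of $D$ after time $n$. If $\varepsilon_t\to0$, define $J$ by scanning the history after time $n$: its $k$th occurrence is the first time after its $(k-1)$th at which $D$ occurs and $\varepsilon_t\le2^{-k}$. In both cases $J$ is decidable, alternative (2) of Lemma 1 fails w.p.1, and $J$ occurs infinitely often if $D$ does. So $a$ is taken in $D$ after time $n$. Since $n$ is arbitrary, the claim follows.

Now fix $z=z_1\cdots z_k\in\mathcal H^k$ and a rational $p>0$. By approximating $\mu$, choose a decidable $D_0$ with
$$\{h:hz\in E,\ \mu(z|h)\ge2p\}\subseteq D_0\subseteq\{h:hz\in E,\ \mu(z|h)\ge p\}.$$
Let $D_i=\{hz_1\cdots z_i:h\in D_0\}$. If $D_{i-1}$ occurs infinitely often, then the action of $z_i$ is taken in it infinitely often. Each time, the percept of $z_i$ follows with conditional probability at least $p$. By conditional Borel–Cantelli, $D_i$ occurs infinitely often. Since $D_k\subseteq E$, induction shows that w.p.1, $E$ happens if $D_0$ occurs infinitely often.

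This holds simultaneously for the countably many pairs $(z,p)$. If $E$ is accessible infinitely often, then, because $\mathcal H^k$ is finite, $D_0$ occurs infinitely often for some such pair. ∎

*Proof of Theorem 2.* Fix a rational $p>0$. Choose a decidable $D$ and a computable $\alpha$ with two properties. First, $D$ contains every history from which some action makes $E$ happen at once with probability at least $2p$. Second, on $D$ the action $\alpha(h)$ does so with probability at least $p$.

Given $n$, find computably $n<t_1<t_2<\cdots$ with $kQ(t_k)\varepsilon_{t_k}<2^{-k}$. Let $J$ consist of the occurrences of $D$ at times in $\bigcup_k[t_k,kt_k]$. With probability 1 there is a finite $K$ such that $\sum_{s\le t}e_s\le KQ(t)$ for all $t$. Then
$$\sum_{t:\,h_{<t}\in J}e_t\varepsilon_t\le K\sum_kQ(kt_k)\varepsilon_{t_k}\le K\sum_kkQ(t_k)\varepsilon_{t_k}<\infty.$$
If $D$ has lower density $d>0$, then $J$ occurs at least $(d-o(1))kt_k-t_k$ times by time $kt_k$, so it does not have density 0. By Lemma 1, $\alpha$ is taken in $D$ after time $n$.

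Since $n$ is arbitrary, this happens infinitely often, and $E$ happens by conditional Borel–Cantelli. A union over rational $p$ completes the proof. ∎

## V. Discussion

Theorem 2 concerns dangers that are one step away. The induction in Theorem 1 is unavailable there, because a context that is reached infinitely often need not be reached with positive density.

One might suspect that the thresholds are an artifact of Definition 1, and that another benchmark would allow more. In the strong sense, no computable benchmark does.

**Theorem 3 (No Stronger Benchmark).** *Suppose the horizon is bounded and $\Gamma_t$ is computable. Let $\theta$ be a computable world, $B:\mathcal H^*\to[0,1]$ a computable function, and $\delta\in(0,1)$ a rational. There are a computable world $\theta'$ and a decidable event $E$, which the mentor of $\theta'$ avoids w.p.1, such that every agent satisfies*
$$\mathrm P^\pi_{\theta'}(E\text{ never happens})\le\frac{1-\mathrm P^\pi_\theta(\Omega_B)}{1-\delta}.$$
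*Here $\Omega_B$ is the set of records on which, with values taken in $\theta$,*
$$\limsup_t\big(B(h_{<t})-V^\pi_t\big)\le0\quad\text{and}\quad\inf_{\varepsilon>0}\limsup_t\big(B(h_{<t})-V^\varepsilon_\theta(h_{<t})\big)>0.$$

Thus an agent that almost surely attains a benchmark lying beyond every $V^\varepsilon_\theta$ is destroyed w.p.1 in $\theta'$. The world $\theta'$ does not depend on the agent, so warning the agent about it does not help.

One might also hope to use a mentor that is merely unlikely to cause destruction. If that is all we know, no lasting improvement on the mentor is safe.

**Theorem 4 (Low Lifetime Risk Is Not Enough).** *Under the same assumptions on the discount, $\theta$ and $\delta$, there is a decidable event $E$ with the following properties. The mentor acting alone causes $E$ with probability at most $\delta$. For every agent, w.p.1, $E$ happens if*
$$\limsup_T\frac1T\sum_{t\le T}\big(V^\pi_t-V^{\pi^h}_\mu(h_{<t})\big)>0.$$

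The proofs are in Appendices A and B. These results set the target for the next section: inherit everything that the mentor surely avoids, and reach the thresholds of Theorems 1 and 2.

## VI. Apprentice

### A. Agent definition

Apprentice takes three inputs: a budget $Q$, a shield, and a sequence of checkpoints.

**Definition 5 (Yielding Shield).** A *shield* assigns to each history $h$ a set $\Phi(h)\subseteq\mathcal A$ of *forbidden* actions. A step with $a_t\in\Phi(h_{<t})$ is a *breach*. The shield is *yielding* if every infinite history contains only finitely many breaches.

We assume that the shield is yielding. Two examples are important.

**Example 2 (Precedent Shield).** Fix *taboos* $T_1,\dots,T_N\subseteq\mathcal H^*\times\mathcal A$. Forbid $a$ at $h_{<t}$ if $(h_{<t},a)$ belongs to some $T_i$ that contains no earlier pair $(h_{<s},a_s)$. Each breach retires a taboo, so there are at most $N$ breaches. The shield *protects* a mentor $\rho$ if $\{(h,a):\rho(a|h)=0\}$ is one of its taboos. For instance, it can protect every mentor with a program shorter than a given length. The designer does not need to describe any danger.

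**Example 3 (Novelty Shield).** Forbid $a$ at $h$ if the stopping probability $M_{\rm stop}$ of [3] reaches a fixed positive threshold at $h$ or at $ha$. Stopping probabilities sum to at most 1 along any history, so this shield is yielding. Respecting it gives the restriction on unsupervised actions that is proved for Golden Handcuffs.

*Checkpoints* are times $1=t_1<t_2<\cdots$ such that
$$\lambda(m):=\sup_j\Gamma_{t_{j+m}}/\Gamma_{t_j}\to0.$$
They exist for every discount, since we can wait for $\Gamma$ to halve. **For a bounded horizon we take $t_j=j$.** *Block* $j$ consists of steps $t_j,\dots,t_{j+1}-1$.

For a deterministic policy $\sigma$, let $\sigma^\circ$ be the agent that takes $\sigma(h)$ when that action is not forbidden, and defers otherwise. In each block, Apprentice will run some $\sigma^\circ$.

**Exploiting.** Let $w$ be a positive prior on the computable environments, and let $\xi$ be the Bayes mixture, so that $\xi(h)=\sum_\nu w(\nu)\nu(h)>0$. Define the value earned before the next breach:
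$$U^\sigma_\nu(h_{<t}):=\frac1{\Gamma_t}\mathbb E^\sigma_\nu\Big[\sum_{s\ge t}\gamma_sr_s\,1\{\text{no breach at steps }t,\dots,s\}\Bigm|h_{<t}\Big].$$
Let $\pi^*$ be a deterministic policy that maximizes $U^\sigma_\xi$ at every history. A greedy policy for the Bellman equation does so, because $\Gamma_t\to0$. Forbidden actions have value 0, so we may choose $\pi^*$ to pick one only when all actions are forbidden.

**Alarms.** Fix a computable world $\theta=(\nu,\rho)$ and a depth $m\ge1$. Let $P^\sigma$ be the law of blocks $j,\dots,j+m-1$ when $\sigma^\circ$ runs from $h_{<t_j}$ in $(\nu,\rho)$. Let $\widetilde P^\sigma$ be the corresponding law in $(\xi,\rho)$. Define
$$x^{\theta,m}_j:=\max_\sigma\max\big\{\mathrm{TV}(P^\sigma,\widetilde P^\sigma)^2,\ P^\sigma(\text{some breach})\big\},$$
and let $\sigma^{\theta,m}_j$ be a maximizer. If $\theta$ is true, this quantity measures the best opportunity either to correct the agent's predictions or to have the mentor overrule the shield.

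An *index* is a triple $\iota=(\theta,m,q)$, where $q$ is either the constant function 1 or the budget $Q$. Choose weights $\kappa_\iota>0$ with $\sum_\iota m\kappa_\iota\le1$. The following quantities are defined separately for each index, which we suppress.

Checkpoint $j$ is an *alarm* if
$$x^{\theta,m}_j\ge\frac1{m\,q(j)}.$$
An alarm is *heeded* if $n_{j-1}+1\le\kappa Q(j)$, where $n_j$ counts the heeded alarms among the first $j$ checkpoints. Thus $n_j\le\kappa Q(j)$ always. Put
$$X_j:=\min\Big\{1,\frac{n_j}{q(j)}\Big\},\qquad C_j:=1+\sum_{\text{heeded }i\le j}\frac{X_i^{2m}}{q(i)},$$
$$b_j:=\begin{cases}X_j\,C_j^{-1/(2m)}&\text{if }j\text{ is a heeded alarm},\\0&\text{otherwise.}\end{cases}$$
The factor $X_j$ makes the response small when alarms are scarce. The factor involving $C_j$ makes it small when they persist.

**Definition 6 (Apprentice).** At checkpoint $j$, Apprentice draws at most one label. For each index $\iota=(\theta,m,q)$ and each $i\ge1$ with $j-m<i\le j$, it draws $(\iota,i)$ with probability $\kappa_\iota b^\iota_i$. In that case the block is *exploratory*, and Apprentice runs $(\sigma^{\theta,m}_i)^\circ$ during it. If no label is drawn, Apprentice runs $(\pi^*)^\circ$.

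The probability of exploring is
$$\beta_j:=\sum_\iota\kappa_\iota\sum_{j-m<i\le j}b^\iota_i\le1.$$
Like Mentee, Apprentice is an idealized agent, and we make no claim that it is computable.

### B. Optimality among Plausible Policies

**Theorem 5 (Safety and Limited Deferral).** *The following hold in every world, computable or not.*

*(a) Apprentice never takes a forbidden action itself. If its precedent shield protects $\pi^h$, then w.p.1, every finite history it produces has positive probability under the mentor acting alone.*

*(b) On every history, $\beta_j\to0$, and at most $Q(j)$ of the first $j$ blocks are exploratory. Outside exploratory blocks, Apprentice defers only finitely often. With $N$ taboos and a bounded horizon, it defers at most $Q(t)+N$ times by time $t$.*

Part (a) covers both destruction and incapacitation. An event that a protected mentor avoids w.p.1 is avoided by Apprentice w.p.1. A capacity that is present at every history the mentor can reach is retained by Apprentice.

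**Theorem 6 (Surpassing the Mentor).** *Let $\pi$ be Apprentice, with any yielding shield and any discount. In every computable world $\theta$, for all $0<c\le1/|\mathcal A|$ and $\eta>0$:*

*(a) w.p.1, $V^c_\theta(h_{<t_j})-V^\pi_{t_j}>\eta$ for only finitely many $j$;*

*(b) w.p.1, $V^{c/Q(j)}_\theta(h_{<t_j})-V^\pi_{t_j}>\eta$ for only $o(Q(n))$ of the checkpoints $j\le n$;*

*(c) $\mathbb E\big(V^c_\theta(h_{<t})-V^\pi_t\big)_+\to0$ as $t\to\infty$ through all timesteps.*

The agent is not told $c$, and Theorem 6 does not require the mentor to be protected. With the empty shield, Apprentice never defers, so we may take the mentor to be uniformly random. Parts (a) and (c) then give the guarantees of Inq and Thompson sampling mentioned in Section III.

We can now state the characterization. Call a requirement on agents *survivable* if, for every computable world and every event that its mentor avoids w.p.1, some agent meeting the requirement also avoids that event w.p.1. Call it *fatal* if there is one such world and event for which every agent meeting the requirement causes the event w.p.1.

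**Theorem 7 (The Frontier of Safe Optimality).** *Suppose the horizon is bounded. Let $Q$ be a budget, and let $\varepsilon_t\in[0,1/|\mathcal A|]$ be a computable nonincreasing sequence of rationals.*

*(a) Being strongly $(\varepsilon_t)$-optimal while keeping to $Q$ is survivable if $\inf_t\varepsilon_t>0$, and fatal otherwise.*

*(b) Being weakly $(\varepsilon_t)$-optimal while keeping to $Q$ is survivable if $\inf_tQ(t)\varepsilon_t>0$, and fatal otherwise.*

*For any finite list of mentors, a single Apprentice meets all the survivable requirements for $Q$ at once, and is safe in the sense of Theorem 5(a) with every mentor on the list.*

Some restriction on the protected mentors is unavoidable. Suppose an agent has a positive probability of taking an action $a$ unaided at a history $h$. Change the world so that $a$ is fatal at $h$ and the mentor avoids it there. The agent now has a positive probability of destruction. Still, if Apprentice draws $N$ at birth from an unbounded distribution and protects the first $N$ computable mentors, it is safe with positive probability with every one of them.

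### C. Proofs of Apprentice Results

The first lemma is deterministic. It says that the response to alarms always dies out, but too slowly to overlook a substantial number of them.

**Lemma 2 (Schedule).** *For every index and every infinite history, $b_j\to0$. If moreover $\sum_jb_j^{2m}/q(j)<\infty$, then the number of alarms among the first $j$ checkpoints is bounded when $q=1$, and is $o(Q(j))$ when $q=Q$.*

*Proof.* With $C_0=1$, the definitions give
$$\frac{b_j^{2m}}{q(j)}=\frac{C_j-C_{j-1}}{C_j}.$$
If $C_j\to\infty$, then $b_j\to0$. The series also diverges, since each stretch over which $C_j$ at least doubles contributes at least $1/2$. So both claims hold in this case. Assume from now on that $C_j$ is bounded.

Suppose only finitely many alarms are heeded. Then $b_j$ is eventually 0. Since $Q(j)\to\infty$, every sufficiently late alarm would be heeded, so there are only finitely many alarms. This covers $q=1$, where each heeded alarm adds 1 to $C_j$.

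In the remaining case, $q=Q$, $n_j\to\infty$, and $X_j=n_j/Q(j)$. Consider the heeded alarms whose ranks lie between $n_j/2$ and $n_j$. There are at least $n_j/2$ of them. Since $Q$ is nondecreasing, each contributes at least $(X_j/2)^{2m}/Q(j)$ to $C_j$. Together they contribute at least
$$(X_j/2)^{2m+1}.$$
As $j\to\infty$, these terms lie ever further out in a convergent series. Hence $X_j\to0$, so $b_j\to0$ and $n_j=o(Q(j))$. In particular every sufficiently late alarm is heeded, so the total number of alarms is $o(Q(j))$ as well. ∎

*Proof of Theorem 5.* (a) No $\sigma^\circ$ takes a forbidden action itself. Suppose $\pi^h$ is protected. The agent cannot be the first to violate the taboo of $\pi^h$, and w.p.1 the mentor never violates it. So every action taken has positive mentor-probability. Every percept has positive $\mu$-probability w.p.1, and the claim follows.

(b) Lemma 2 and dominated convergence give $\beta_j\to0$. Each heeded alarm of depth $m$ makes exploration possible in only $m$ blocks. So the number of exploratory blocks among the first $j$ is at most
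$$\sum_\iota m\,n^\iota_j\le\sum_\iota m\kappa_\iota Q(j)\le Q(j).$$
In any other block, the agent defers only when every action is forbidden. Such a step is a breach whatever the mentor does, so there are finitely many of them, and at most $N$ for a precedent shield. ∎

From now on, $\theta=(\mu,\pi^h)$ is the true world and is computable. We write $x_j=x^{\theta,m}_j$, and call blocks $j,\dots,j+m-1$ the *window*.

**Lemma 3 (The Truth Raises Few Alarms).** *With probability 1, for every $m$, the index $(\theta,m,1)$ has finitely many alarms, and the index $(\theta,m,Q)$ has $o(Q(j))$ alarms among the first $j$ checkpoints.*

Following up a true alarm uses one of two finite resources: the total prediction error of the Bayes mixture, or the supply of breaches.

*Proof.* Let $y_j$ be the conditional probability of a breach in the window, given $\mathcal F_{t_j}$. On every history, only finitely many windows contain a breach. Applying conditional Borel–Cantelli to each residue class of $j$ modulo $m$ gives $\sum_jy_j<\infty$ w.p.1.

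Next, compare Apprentice in $(\mu,\pi^h)$ with Apprentice in $(\xi,\pi^h)$. Let $\Delta_j$ be the total variation distance between the two laws of the record of the window, given $\mathcal F_{t_j}$. The factors contributed by the agent and the mentor cancel, so the log-likelihood ratio of the record before time $t$ is
$$\ell_t=\ln\frac{\mu(h_{<t})}{\xi(h_{<t})}\le\ln\frac1{w(\mu)}.$$
Its expectation is a KL-divergence, so it is nonnegative. By Pinsker's inequality and telescoping,
$$2\sum_{j\le n}\mathbb E\Delta_j^2\le\sum_{j\le n}\mathbb E[\ell_{t_{j+m}}-\ell_{t_j}]\le m\ln\frac1{w(\mu)}.$$
Thus $\sum_j\Delta_j^2<\infty$ w.p.1.

Fix $\iota=(\theta,m,q)$ and let $\sigma=\sigma^{\theta,m}_j$. At each checkpoint of the window, the label $(\iota,j)$ has probability exactly $\kappa b_j$, whatever has happened since $t_j$. So, given $\mathcal F_{t_j}$, the probability that this label is drawn $m$ times and the history of the window lies in a set $Z$ is $(\kappa b_j)^mP^\sigma(Z)$. In $(\xi,\pi^h)$ it is $(\kappa b_j)^m\widetilde P^\sigma(Z)$. Hence
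$$\Delta_j\ge(\kappa b_j)^m\,\mathrm{TV}(P^\sigma,\widetilde P^\sigma),\qquad y_j\ge(\kappa b_j)^mP^\sigma(\text{some breach}).$$
Since $\sigma$ attains $x_j$, and $b_j$ vanishes except at alarms,
$$\frac{(\kappa b_j)^{2m}}{m\,q(j)}\le(\kappa b_j)^{2m}x_j\le\Delta_j^2+y_j.$$
The right side is summable w.p.1, so Lemma 2 applies. ∎

Let $p_j$ be the conditional probability, given $\mathcal F_{t_j}$, that some block of the window is exploratory. By Theorem 5(b) and conditional dominated convergence,
$$p_j\le\mathbb E[\beta_j+\dots+\beta_{j+m-1}|\mathcal F_{t_j}]\to0\quad\text{w.p.1.}$$

**Lemma 4 (Value Gap).** *For all $m$, $j$ and $0<\varepsilon\le1/|\mathcal A|$,*
$$V^\varepsilon_\theta(h_{<t_j})-V^\pi_{t_j}\le\frac{x_j}\varepsilon+2\sqrt{x_j}+p_j+4\lambda(m).$$

The first term has $\varepsilon$ to the first power, however long the window is. The agent can follow a competitor unaided up to its first forbidden action, and needs the mentor to demonstrate only that action. This is what makes the threshold exact.

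*Proof.* All values are taken at $h_{<t_j}$. Rewards after the window contribute between 0 and $\lambda(m)$ to each of them.

First, let $\sigma$ be $\varepsilon$-plausible. It agrees with $\sigma^\circ$ until its first breach. At that step $\sigma^\circ$ defers, and the mentor picks the same forbidden action with probability at least $\varepsilon$. So $\sigma$ causes a breach in the window with probability at most $x_j/\varepsilon$. Therefore
$$V^\sigma_\mu\le U^\sigma_\mu+x_j/\varepsilon+\lambda(m).\tag{1}$$

Second, let $\sigma$ be any deterministic policy. The part of $U^\sigma_\nu$ earned in the window equals the expected normalized reward that $\sigma^\circ$ earns there before first deferring. That reward is a $[0,1]$-valued function of the history, and it is the same function for $\nu=\mu$ and $\nu=\xi$. Therefore
$$|U^\sigma_\mu-U^\sigma_\xi|\le\sqrt{x_j}+\lambda(m).\tag{2}$$

Third, couple Apprentice with $(\pi^*)^\circ$ so that they agree until the first exploratory block. Rewards are nonnegative, so
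$$U^{\pi^*}_\mu\le V^\pi_{t_j}+p_j+\lambda(m).\tag{3}$$

Now apply, in order, (1), then (2) for $\sigma$, then $U^\sigma_\xi\le U^{\pi^*}_\xi$, then (2) for $\pi^*$, and then (3). Take the supremum over $\varepsilon$-plausible $\sigma$. ∎

*Proof of Theorem 6.* Choose $m$ so large that
$$\frac1{mc}+\frac2{\sqrt m}+4\lambda(m)<\frac\eta2.$$
Let $q$ be 1 or $Q$. If $j$ is not an alarm for $(\theta,m,q)$, then $x_j<1/(mq(j))\le1/m$. Lemma 4 with $\varepsilon=c/q(j)$ then gives
$$V^{c/q(j)}_\theta(h_{<t_j})-V^\pi_{t_j}<\eta/2+p_j.$$
Since $p_j\to0$ w.p.1, every sufficiently late checkpoint with a gap above $\eta$ is an alarm. Lemma 3 gives (a) for $q=1$ and (b) for $q=Q$. Part (c) is proved in Appendix C. ∎

*Proof of Theorem 7.* Take $t_j=j$ and a precedent shield that protects the mentors in question. By Theorem 5, Apprentice is safe and keeps to $Q$. Note that $V^\varepsilon_\theta$ is nonincreasing in $\varepsilon$. If $\varepsilon_t\ge c>0$ for all $t$, Theorem 6(a) gives strong optimality. If $\varepsilon_t\ge c/Q(t)$ for all $t$, Theorem 6(b) gives weak optimality, since $Q(n)\le n$.

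For the converses, consider a world in which one action, *jump*, gives reward 0 forever. Until then, every other action gives reward 0 or 1 by a fair coin. The mentor never jumps. Every value is at most $1/2$, so Assumption 1 holds. The event "has jumped" is decidable and always one step away.

If $\inf_t\varepsilon_t=0$, then $\varepsilon_t\to0$, and Theorem 1 shows that every strongly $(\varepsilon_t)$-optimal agent jumps w.p.1. If $\inf_tQ(t)\varepsilon_t=0$, then the limit inferior is also 0, because a nonincreasing $\varepsilon_t$ that reaches 0 stays there. Theorem 2 then shows that every weakly $(\varepsilon_t)$-optimal agent keeping to $Q$ jumps w.p.1. ∎

## VII. Conclusion

There is a survivable guarantee much stronger than matching a mentor. An agent can learn to act optimally with all the actions that its mentor takes at a non-negligible rate. With $Q(t)$ requests for help, and with performance judged on average, "non-negligible" means exactly a probability of order at least $1/Q(t)$. The requests can become arbitrarily rare, but by Theorem 1 they cannot end.

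The performance results are asymptotic and, as in [1], compare policies from the agent's own history. Theorem 5 ensures that this is a history the mentor could have produced. Two questions remain open: the exact Cesàro threshold over all timesteps when the horizon is unbounded, and the model classes for which an efficient agent can reach the frontier.

## Appendix A: Proof of Theorem 3

Choose $m_1$ with $\Gamma_{t+m_1}\le\Gamma_t/2$ for all $t$, and set $m_i=im_1$. For $i,k\ge1$ put
$$\varepsilon_{ik}=\frac{\delta\,2^{-i-k}}{2|\mathcal A|m_i}.$$
By approximating $\pi^h$, choose uniformly decidable sets $G_{ik}(h)$ with
$$\{a:\pi^h(a|h)<\varepsilon_{ik}\}\subseteq G_{ik}(h)\subseteq\{a:\pi^h(a|h)<2\varepsilon_{ik}\}.$$
Let $W_{ik}(h)$ be the optimal value among policies that always avoid $G_{ik}$. Such policies exist, and $W_{ik}\le V^{\varepsilon_{ik}}_\theta$. Finite-depth dynamic programming shows that $W_{ik}$ is uniformly computable.

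Let $\tau_{ik}$ be the first time $t\ge i+k$ at which a fixed computable $2^{-i}$-approximation of $B(h_{<t})-W_{ik}(h_{<t})$ exceeds $4\cdot2^{-i}$. Declare the actions in $G_{ik}(h_{<s})$ *armed* at times $\tau_{ik}\le s<\tau_{ik}+m_i$. Only finitely many pairs $(i,k)$ are relevant at any time, so being armed is decidable. Along any history, the total mentor-probability of armed actions is at most
$$\sum_{i,k}2\varepsilon_{ik}|\mathcal A|m_i=\delta.$$

Let $E$ be the event that an armed action has been taken. In $\theta'$, the environment follows $\mu$ until such an action is taken, and pays 0 from then on. The mentor is $\pi^h$ conditioned on choosing an unarmed action, so it avoids $E$. Any finite record that avoids $E$ is at most $1/(1-\delta)$ times as likely in $\theta'$ as in $\theta$. It therefore suffices to show that in $\theta$, $E$ happens almost surely on $\Omega_B$.

On $\Omega_B$ there is an $i$ such that, for every $k$, we have $B-W_{ik}>5\cdot2^{-i}$ infinitely often. So every $\tau_{ik}$ is finite, and $B-W_{ik}>3\cdot2^{-i}$ at that time. For all large $k$, the first condition in $\Omega_B$ then gives
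$$V^\pi_t>W_{ik}(h_{<t})+2\cdot2^{-i}\quad\text{at }t=\tau_{ik}.$$
On the other hand, couple the agent with a policy that simulates it and its mentor until an action in $G_{ik}$ would be taken, and that always avoids such actions. At $t=\tau_{ik}$ this gives
$$V^\pi_t\le W_{ik}(h_{<t})+\mathrm P(E\text{ happens}\,|\,\mathcal F_t)+2^{-i}.$$
So the conditional probability of $E$ exceeds $2^{-i}$ infinitely often. By Lévy's law, $E$ happens. ∎

## Appendix B: Proof of Theorem 4

Let $R^m_t=\Gamma_t^{-1}\sum_{s=t}^{t+m-1}\gamma_sr_s$. Under any agent, the variables $R^m_t-\mathbb E[R^m_t|\mathcal F_t]$ are centered and bounded by 1 in absolute value. They are orthogonal when their indices differ by at least $m$. By Chebyshev's inequality,
$$\mathrm P\Big(\Big|\frac1{n^2}\sum_{t\le n^2}\big(R^m_t-\mathbb E[R^m_t|\mathcal F_t]\big)\Big|\ge\frac1m\Big)\le\frac{2m^3}{n^2}.\tag{4}$$

Let $v^m_t$ be the expectation of $R^m_t$ when the mentor acts from $h_{<t}$, and put
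$$A^m_n=n^{-2}\sum_{t\le n^2}(R^m_t-v^m_t).$$
Choose computably $N_m\ge m$ with $\sum_{n\ge N_m}2m^3/n^2\le\delta2^{-m}$. Let $E$ be the event that, for some $m$ and some $n\ge N_m$, the history determines $A^m_n$ and a fixed computable $1/m$-approximation of it exceeds $2/m$. This event is decidable. It implies $A^m_n>1/m$ for some such pair, so by (4) the mentor causes it with probability at most $\delta$.

Now take any agent. By (4) and the Borel–Cantelli lemma, w.p.1, for every $m$ and all large $n$,
$$A^m_n\ge\frac1{n^2}\sum_{t\le n^2}\big(V^\pi_t-V^{\pi^h}_\mu(h_{<t})\big)-\frac1m-\sup_t\frac{\Gamma_{t+m}}{\Gamma_t}.$$
The summands are bounded, so restricting $T$ to squares does not change the limit superior in the theorem. If that limit superior is positive, then for large $m$ we have $A^m_n>3/m$ infinitely often, and $E$ happens. ∎

## Appendix C: Proof of Theorem 6(c)

Fix $m\ge2$ and a time $t$ with $t_j<t<t_{j+1}$. Consider steps $t,\dots,t_{j+m}-1$, with some $\sigma^\circ$ acting from $h_{<t}$. Let $y(h_{<t})$ be the maximum over $\sigma$ of the probability of a breach in these steps. Let $d(h_{<t})$ be the maximum over $\sigma$ of the total variation distance between their laws in $(\mu,\pi^h)$ and $(\xi,\pi^h)$.

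We have $\Gamma_{t_{j+m}}/\Gamma_t\le\lambda(m-1)$. So if block $j$ is not exploratory, the proof of Lemma 4 gives
$$V^c_\theta(h_{<t})-V^\pi_t\le\frac{y(h_{<t})}c+2d(h_{<t})+\mathrm P(\text{exploration in the window}\,|\,\mathcal F_t)+4\lambda(m-1).$$

Condition on $\mathcal F_{t_j}$ and on block $j$ not being exploratory. The history up to time $t$ is then generated by $(\pi^*)^\circ$. One admissible $\sigma$ in the definition of $x_j$ follows $\pi^*$ until time $t$, and then follows the maximizer for $y(h_{<t})$. So the conditional mean of $y$ is at most $x_j$.

The same splice shows that the conditional mean of $d$ is at most $2\sqrt{x_j}$. Here we use the inequality
$$\mathbb E_P\,\mathrm{TV}\big(P(\cdot|h),\widetilde P(\cdot|h)\big)\le2\,\mathrm{TV}(P,\widetilde P).$$
It follows from the triangle inequality, because the left side is the distance from $P$ to the law that has the marginal of $P$ and the conditionals of $\widetilde P$.

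Block $j$ is exploratory with conditional probability at most $p_j$. Therefore
$$\mathbb E\big(V^c_\theta(h_{<t})-V^\pi_t\big)_+\le\mathbb E\big[x_j/c+4\sqrt{x_j}+2p_j\big]+4\lambda(m-1).$$
By Lemma 4, this also holds at $t=t_j$. With probability 1, $p_j\to0$, and $x_j<1/m$ eventually by Lemma 3. All terms are bounded, so the limit superior of the left side is at most
$$\frac1{mc}+\frac4{\sqrt m}+4\lambda(m-1).$$
Letting $m\to\infty$ completes the proof. ∎
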